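\documentclass[12pt,reqno]{amsart}

\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{fullpage}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Ep}{\mathbb{E}}
\renewcommand{\Pr}{\mathbb{P}}
\newcommand{\bfA}{\mathbf{A}}
\newcommand{\bfX}{\mathbf{X}}
\newcommand{\bfG}{\mathbf{G}}
\newcommand{\mS}{\mathcal{S}}
\newcommand{\mN}{\mathcal{N}}
\newcommand{\mM}{\mathcal{M}}
\newcommand{\mD}{\mathcal{D}}
\newcommand{\mE}{\mathcal{E}}
\newcommand{\bq}{\mathbf{q}}
\newcommand{\qb}{\bar{\mathbf{q}}_0}
\DeclareMathOperator{\Av}{Av}
\DeclareMathOperator{\Lip}{Lip}
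\DeclareMathOperator*{\argmin}{argmin}

\title[A short proof of universality with block dependence]{A short proof of universality for high-dimensional linear models with block dependence}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Tsuda and Imaizumi showed that the minimum of a regularized empirical risk over an arbitrary subset of a cube has nearly the same law under block dependent covariates as under Gaussian covariates with the same covariance. We give a short, self-contained proof of their theorem, including its error bound. After a small random shift, the tail function of the minimum equals the Laplace transform $\Ep[e^{-sZ}]$ of a positive sum $Z$. We apply the Lindeberg replacement to $e^{-sZ}$, whose third derivative has three terms, and integrate over $s$. The expansion of a test function of a soft minimum and the counting of mixed moments, which make up most of the original proof, are not needed. The argument also proves more: it bounds the Wasserstein distance, uses only the first derivative of the loss, and requires no continuity of the regularizer.
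\end{abstract}

\maketitle

\section{Introduction}

Consider $n$ independent observations from the linear model $Y_i=X_i^\top\theta_0+\xi_i$, with covariates $X_i\in\R^p$ and noise $\xi_i$ independent of them. A loss $\ell_0$ and a regularizer $R_0$ define the estimator
\begin{equation}\label{eq:estimator}
\widehat\theta_{\bfX}\in\argmin_{\theta\in\R^p}\Big\{\frac1n\sum_{i=1}^n\ell_0(Y_i-X_i^\top\theta)+R_0(\theta)\Big\}.
\end{equation}
\citet{TI} proved that, if the coordinates of $X_i$ fall into small independent blocks, the optimal value of this problem over any subset of a cube behaves as if $X_i$ were Gaussian. The purpose of this paper is to prove their theorem by a shorter route.

When $p$ is proportional to $n$, exact descriptions of \eqref{eq:estimator} come from tools designed for Gaussian covariates, such as approximate message passing \citep{BM} and the convex Gaussian minimax theorem \citep{TAH}. Universality theorems carry these descriptions over to other designs. Many of them descend from the replacement method of \citet{Lin}, which \citet{Cha} combined with a soft maximum to compare optimal values. \citet{KM} treated the box-constrained Lasso, and \citet{MS} treated general empirical risks under a pointwise normality condition. For designs with independent entries, \citet{HS} obtained an explicit bound over arbitrary subsets of a cube, from which the universality of estimators follows. Block dependence was introduced to this problem by \citet{LS}, for the Lasso and ridge regression with a diagonal covariance. \citet{TI} extended the bound of \citet{HS} to blocks with a general covariance.

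The proof of \citet{TI} is long for two reasons. First, it applies the replacement to $g\circ F$, where $g$ is a test function and $F$ is a soft minimum. The third derivative of this composition is expanded into 23 products of Gibbs averages, which are then estimated type by type (their Appendices B.1 and E.1). Second, the estimates leave a sum of mixed moments over all tuples of coordinates. This sum is handled by counting the ways in which a tuple can meet the blocks (their Appendix E.2).

In this paper we avoid both computations. We prove a bound in the Wasserstein distance under weaker hypotheses (Theorem~\ref{thm:W}), and read off the theorem of \citet{TI} (Theorem~\ref{thm:TI}) and their result on estimators (Corollary~\ref{cor:est}). The proofs use only Taylor's formula and elementary inequalities.

On the technical side, the main point is the choice of the function to which the replacement is applied. If $Z>0$ and $\mE$ is an independent standard exponential variable, then
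\[
\Pr\big(\log(\mE/Z)>\log s\big)=\Ep[e^{-sZ}].
\]
For a suitable sum $Z$, a multiple of $\log(\mE/Z)$ is close to the minimum risk, so it is enough to compare Laplace transforms. Neither a test function nor a logarithm is then differentiated. The derivatives of $Z$ are bounded relative to $Z$ itself, and $Z$ disappears when we integrate against $ds/s$. What remains is a moment of a sum of independent real variables, which one product inequality controls.

Several ingredients are borrowed. The use of a finite net with exponential weights follows \citet{Cha} and \citet{HS}. The replacement of whole blocks, and the use of Chebyshev's sum inequality to take one observation out of the weights, are as in \citet{TI}, who build on \citet{HS}. The displayed identity is a form of the Gumbel-max trick \citep{HJ}, and the same Laplace transform is a standard tool for directed polymers \citep{DS}. Smoothing a maximum by random thresholds also has precedents in Gaussian approximation; see \citet{Ben}, \citet{OST} and the preprint arXiv:2612.26982. Our moment bound is a special case of the inequality of \citet{Ros}. Our contribution is the short argument that combines these tools, and the stronger theorem it gives. Among later studies, \citet{MHA} treat logistic regression with dependent data, \citet{KS} treat constrained least squares through self-concordant barriers, and \citet{ZL} use a comparison lemma of Han--Shen type for the binary perceptron. We know of no proof of Theorem~\ref{thm:TI} other than the original one.

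\subsection{Notation}
We write $[n]=\{1,\dots,n\}$ and $\Av(a_i)=n^{-1}\sum_{i=1}^na_i$. As in \citet{HS}, $\log_+x=\max\{1,\log x\}$. For a vector $y$, $|y|_1$ is the sum of the absolute values of its entries, and $\partial_y^rf(x)$ is the $r$-th derivative of $t\mapsto f(x+ty)$ at $t=0$. For a real random variable $T$, $\|T\|_m=\Ep[|T|^m]^{1/m}$. The Wasserstein distance is
\[
W_1(T,T')=\int_\R|\Pr(T>z)-\Pr(T'>z)|\,dz .
\]
It satisfies the triangle inequality, $W_1(T,T')\le\Ep|T-T'|$, and $|\Ep g(T)-\Ep g(T')|\le\Lip(g)\,W_1(T,T')$ for bounded Lipschitz $g$. The relation $a\lesssim b$ means $a\le Cb$, where $C$ depends only on the parameters $\tau$, $q$ and $M$ introduced below.

\section{Setup with block dependence}

\subsection{Setup: minimum of the empirical risk}
Let $X_1,\dots,X_n$ be i.i.d.\ with $\Ep X_i=0$ and $\Ep[X_iX_i^\top]=\Sigma/n$, and let $\bfX$ be the matrix with these rows. Put $w=\theta-\theta_0$, $\ell_i(x)=\ell_0(\xi_i-x)$ and $R(w)=R_0(\theta_0+w)$. For a matrix $\bfA\in\R^{n\times p}$ with rows $A_i$ and a nonempty set $\mS\subset\R^p$, define
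\[
H_\ell(w,\bfA)=\frac1n\sum_{i=1}^n\ell_i(A_i^\top w)+R(w),\qquad
\Phi_{\mS}(\bfA)=\inf_{w\in\mS}H_\ell(w,\bfA).
\]
Like \citet{TI}, we condition on the noise, so that the functions $\ell_i$ are deterministic. They take $\ell_i$ and $R$ to be convex. We need only that each $\ell_i$ is continuous and that $R:\R^p\to\R$ is bounded below on bounded sets.

\subsection{Basic assumptions}
The hypotheses of \citet{TI} are the following.

\begin{assumption}[Dimension]\label{ass:dim}
For some $\tau\in(0,1)$, we have $\tau\le p/n\le1/\tau$.
\end{assumption}

\begin{assumption}[Loss]\label{ass:loss}
There are nonnegative exponents $q=(q_0,q_1,q_2,q_3)$, numbers $\bar\rho\in(0,1]$ and $L_{\ell_i}\ge1$, and functions $0\le\mM_\ell\le1\le\mD_\ell$ on $(0,\bar\rho)$ such that, for every $i\in[n]$:
\begin{enumerate}
\item[(i)] $|\ell_i(x)|\le L_{\ell_i}(1+|x|^{q_0})$ for all $x$;
\item[(ii)] for each $\rho\in(0,\bar\rho)$, some nonnegative $\ell_{i;\rho}\in C^3(\R)$ satisfies $\|\ell_{i;\rho}-\ell_i\|_\infty\le\mM_\ell(\rho)$ and $|\ell_{i;\rho}^{(r)}|\le\mD_\ell(\rho)(1+\ell_{i;\rho}^{\,q_r})$ for $r=1,2,3$.
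\end{enumerate}
Set $\bq=\max\{3q_1,q_1+q_2,q_3\}$ and $\qb=2\lceil q_0\bq/2\rceil$.
\end{assumption}

Of the three derivative bounds in (ii), we shall use only the one with $r=1$.

\begin{assumption}[Covariates]\label{ass:mom}
With $q^*=2^{(\qb+4)/2}$, we have $\max_{j\in[p]}\|\sqrt nX_{1,j}\|_{q^*}\le M$ and $\lambda_{\max}(\Sigma)\le M$.
\end{assumption}

\subsection{Dependence structure}

\begin{definition}[Block dependence]
The vector $X_1$ is \emph{$d$-block dependent} if $[p]$ has a partition $B_1,\dots,B_k$ with $\max_j|B_j|\le d$ such that the subvectors $(X_{1,l})_{l\in B_j}$, $j\in[k]$, are mutually independent.
\end{definition}

\begin{remark}[Mutual independence]
The definition in \citet{TI} is worded in terms of pairs of coordinates. Their proof uses mutual independence, and the theorem is false without it. To see this, let $n=p=2^a-1$, index the coordinates by the nonzero $l\in\{0,1\}^a$, and put $X_{1,l}=(-1)^{l^\top U}/\sqrt n$ with $U$ uniform on $\{0,1\}^a$. These coordinates are pairwise independent, and $\Ep|X_1^\top\mathbf 1|\le2/\sqrt n$. With $\mS=\{\mathbf1\}$, $\ell_i(x)=|x|$ and $R=0$, we get $\Phi_\mS(\bfX)\to0$ in probability, whereas the Gaussian limit is $\sqrt{2/\pi}$.
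\end{remark}

\section{Main result of universality}

\subsection{Gaussian counterpart}
Let $\bfG$ be independent of $\bfX$, with i.i.d.\ rows $G_i\sim N(0,\Sigma/n)$. Block dependence makes $\Sigma$ block diagonal, so $G_i$ is block dependent for the same partition.

\subsection{Universality of empirical risk}
Let $\mM_R(L,\delta)$ be the supremum of $|R(w)-R(w')|$ over $w,w'\in[-L,L]^p$ with $\|w-w'\|_\infty\le\delta$. Define
\[
\sigma_n=\frac{pd^{3+\qb/2}}{n^{5/2}}+\frac{pd^2}{n^{3/2}}+\frac{pd^{\qb+2}}{n^{(\qb+3)/2}},\qquad
\omega_n=n^{-(q_0q_1+3)/2}\sigma_n,
\]
and
\begin{equation}\label{eq:rate}
r_R(L)=\inf_{\substack{0<\rho<\bar\rho\\0<\delta<\omega_n}}
\Big\{\mM_\ell(\rho)+\mD_\ell^3(\rho)\Big[\mM_R(L,\delta)+\Av(L_{\ell_i}^{\bq})^{1/3}L^{(\qb+3)/3}\log_+^{2/3}(L/\delta)\,\sigma_n^{1/3}\Big]\Big\}.
\end{equation}

\begin{theorem}[{\citealp[Theorem 1]{TI}}]\label{thm:TI}
Let Assumptions~\ref{ass:dim}--\ref{ass:mom} hold and let $X_1$ be $d$-block dependent. There is $C_0=C_0(\tau,q,M)$ such that, for all $L\ge1$, nonempty $\mS\subset[-L,L]^p$ and $g\in C^3(\R)$,
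\[
|\Ep g(\Phi_\mS(\bfX))-\Ep g(\Phi_\mS(\bfG))|\le C_0K_g\,r_R(L),\qquad K_g=1+\max_{0\le r\le3}\|g^{(r)}\|_\infty .
\]
Moreover, with $C_1$ an absolute multiple of $C_0$, for all $z\in\R$ and $\varepsilon>0$,
\[
\Pr(\Phi_\mS(\bfX)>z+3\varepsilon)\le\Pr(\Phi_\mS(\bfG)>z+\varepsilon)+C_1\max\{1,\varepsilon^{-3}\}\,r_R(L),
\]
and the same holds with $\bfX$ and $\bfG$ interchanged.
\end{theorem}

The original statement is for sufficiently large $n$; our proof covers every $n$. We deduce it from the following result, which involves no smoothing parameter and no modulus of continuity.

\begin{theorem}\label{thm:W}
Let Assumption~\ref{ass:dim} hold and let $X_1$ be $d$-block dependent. Suppose that each $\ell_i$ is locally Lipschitz and that, for some $q_0,q_1\ge0$ and $D,L_{\ell_i}\ge1$,
\begin{equation}\label{eq:loss}
0\le\ell_i(x)\le L_{\ell_i}(1+|x|^{q_0}),\qquad|\ell_i'(x)|\le D\big(1+\ell_i(x)^{q_1}\big)\quad\text{a.e.}
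\end{equation}
Put $\kappa=q_0q_1$, let $m$ be the least even integer with $m\ge3\kappa+3$, and let Assumption~\ref{ass:mom} hold with $m$ in place of $q^*$. For $L\ge1$, define
\[
\eta_n=D\,\Av(L_{\ell_i}^{3q_1})^{1/3}L^{\kappa+1}\log_+^{2/3}(nL)\Big(\frac{d^2}{\sqrt n}\Big)^{1/3}.
\]
If $\eta_n\le1$, then every nonempty $\mS\subset[-L,L]^p$ satisfies
\[
W_1\big(\Phi_\mS(\bfX),\Phi_\mS(\bfG)\big)\le C(\tau,q_0,q_1,M)\,\eta_n .
\]
\end{theorem}

\subsection{Universality of estimator}
Let $\widehat w_{\bfA}$ be a minimizer of $H_\ell(\cdot,\bfA)$ over $\R^p$. The next statement is Theorem~3 of \citet{TI}, with $\rho_0^{-1}$ in place of their $\rho_0^{-3}$.

\begin{corollary}\label{cor:est}
Assume the hypotheses of Theorem~\ref{thm:TI} and let $\mS\subset\R^p$ be measurable. Suppose that, for some $L\ge1$, $z\in\R$ and $\rho_0>0$, each of the four events
\[
\|\widehat w_\bfX\|_\infty>L,\qquad\|\widehat w_\bfG\|_\infty>L,\qquad\Phi_{\R^p}(\bfG)\ge z+\rho_0,\qquad\Phi_\mS(\bfG)\le z+2\rho_0
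\]
has probability at most $\varepsilon_n$. Then $\Pr(\widehat w_\bfX\in\mS)\le4\varepsilon_n+C(\tau,q,M)\max\{1,\rho_0^{-1}\}\,r_R(L)$.
\end{corollary}

\section{Outline of proof with Laplace transform}\label{sec:outline}

This section sets out the steps of the proof of Theorem~\ref{thm:W}, whose hypotheses are in force throughout. Each step is proved in the appendix. Put
\[
\beta=\frac{\log_+(nL)}{\eta_n},\qquad b_i=DL_{\ell_i}^{q_1},\qquad v_i(x)=D\big(1+\ell_i(x)\big)^{q_1}.
\]
The condition $\eta_n\le1$ gives $\beta\ge1$ and $d^2\le\sqrt n$. By \eqref{eq:loss},
\begin{equation}\label{eq:v}
|\ell_i'|\le2v_i\quad\text{a.e.},\qquad v_i(x)\lesssim b_i(1+|x|)^\kappa .
\end{equation}

\subsection{Overview}
Let $\pi(w)$ be the vector $w$ with each coordinate rounded toward zero to a multiple of $n^{-\kappa-1}$. The set $\mN=\pi(\mS)$ is a finite subset of $[-L,L]^p$. For $u\in\mN$, put $R_u=\inf\{R(w):w\in\mS,\ \pi(w)=u\}$. Let $\phi_i$ be the smooth substitute for $e^{-\beta\ell_i}$ given by Lemma~\ref{lem:weight} below, and let $\mE$ be a standard exponential variable independent of $(\bfX,\bfG)$. Define
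\[
Z(\bfA)=\sum_{u\in\mN}e^{-n\beta R_u}\prod_{i=1}^n\phi_i(A_i^\top u),\qquad
T(\bfA)=\frac1{n\beta}\log\frac{\mE}{Z(\bfA)} .
\]
For $\bfA\in\{\bfX,\bfG\}$, we have $\Pr(T(\bfA)>z)=\Ep e^{-sZ(\bfA)}$ with $s=e^{n\beta z}$. This suggests comparing two positive random variables by
\[
\Delta(Z,Z')=\int_0^\infty\big|\Ep e^{-sZ}-\Ep e^{-sZ'}\big|\,\frac{ds}s .
\]
Indeed, changing variables from $z$ to $s$ gives $W_1(T(\bfX),T(\bfG))=\Delta(Z(\bfX),Z(\bfG))/(n\beta)$. Hence
\begin{equation}\label{eq:split}
W_1\big(\Phi_\mS(\bfX),\Phi_\mS(\bfG)\big)\le
2\max_{\bfA\in\{\bfX,\bfG\}}\Ep|\Phi_\mS(\bfA)-T(\bfA)|+\frac{\Delta(Z(\bfX),Z(\bfG))}{n\beta}=:I+II .
\end{equation}

\subsection{Bound for \texorpdfstring{$II$}{II}: replacing one row}
The weight $\phi_i$ has to match $e^{-\beta\ell_i}$ only up to a constant factor. It can therefore be built from cutoff functions, and no higher derivative of the loss is needed.

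\begin{lemma}\label{lem:weight}
There is $\phi_i\in C^\infty(\R)$ such that $\frac12e^{-\beta\ell_i}\le\phi_i\le5e^{-\beta\ell_i}$ and $|\phi_i^{(r)}|\lesssim(\beta v_i)^re^{-\beta\ell_i}$ for $r=1,2,3$.
\end{lemma}

For $x\in\R^p$, let $x^{(j)}$ be $x$ with the coordinates outside $B_j$ set to zero. The coordinates of $G_1$ have variance at most $M/n$, so for both designs Minkowski's inequality gives
\begin{equation}\label{eq:block}
\big\||y|_1\big\|_m\lesssim|B_j|/\sqrt n,\qquad y\in\{X_1^{(j)},G_1^{(j)}\}.
\end{equation}
The next lemma covers all the vectors met during the replacement.

\begin{lemma}\label{lem:moment}
Let $V=\sum_{j=1}^kt_jy_j$, for nonrandom choices of $t_j\in[0,1]$ and $y_j\in\{X_1^{(j)},G_1^{(j)}\}$. Then $\|V^\top u\|_m\lesssim L$ for every $u\in[-L,L]^p$.
\end{lemma}

When all rows but the $i$-th are fixed, $Z$ has the form treated in the following proposition.

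\begin{proposition}\label{prop:row}
Let $i\in[n]$ and $F(x)=\sum_{u\in\mN}c_u\phi_i(x^\top u)$, with arbitrary constants $c_u>0$. Then
\[
\Delta\big(F(X_1),F(G_1)\big)\lesssim(\beta b_iL^{\kappa+1})^3\,\frac{d^2}{\sqrt n}.
\]
\end{proposition}

\subsection{Bound for \texorpdfstring{$I$}{I}: approximating the minimum}
By the definition of $R_u$, rounding affects the losses but not the regularizer. This is why $\mM_R$ is absent from the next bound.

\begin{proposition}\label{prop:approx}
For $\bfA\in\{\bfX,\bfG\}$, we have $\Ep|\Phi_\mS(\bfA)-T(\bfA)|\lesssim\eta_n$.
\end{proposition}

\section{Application}

We compare the two theorems on the losses considered by \citet{TI}.

\subsection{Absolute and Huber losses}
Let $\ell_0\ge0$ be $D$-Lipschitz, with $D\ge1$. Then \eqref{eq:loss} holds with $q_0=1$, $q_1=0$ and $L_{\ell_i}=D+\ell_i(0)$. Theorem~\ref{thm:W} applies with four moments and, whatever the noise,
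\[
\eta_n=DL\log_+^{2/3}(nL)\,d^{2/3}n^{-1/6}.
\]
In Theorem~\ref{thm:TI}, these losses are first smoothed, with $\mM_\ell(\rho)$ of order $\rho$ and $\mD_\ell(\rho)$ of order $\rho^{-2}$. Optimizing over $\rho$ then costs a seventh root. For bounded $d$ and $L$, Theorem~\ref{thm:W} thus improves the rate from $n^{-1/42}$ to $n^{-1/6}$, up to logarithmic factors.

\subsection{Squared loss}
For $\ell_i(x)=(x-\xi_i)^2$, condition \eqref{eq:loss} holds with $q_0=2$, $q_1=1/2$, $D=2$ and $L_{\ell_i}=1+\xi_i^2$. Theorem~\ref{thm:W} needs six moments of the covariates, where Assumption~\ref{ass:mom} asks for sixteen.

\section{Conclusion}

We proved the universality theorem of \citet{TI} by comparing Laplace transforms. The comparison reduces to one estimate for a single row, and it yields a Wasserstein bound under a condition on the first derivative of the loss. The admissible block size is the same as theirs, namely $d=o(n^{1/4})$ up to logarithmic factors when $L$ is polylogarithmic. We do not claim that this range or the rate is optimal.

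\appendix

\section{Proof of main results}

\subsection{Proof of Theorem~\ref{thm:W}}
Change $\bfG$ into $\bfX$ one row at a time. At step $i$, condition on the other rows and apply Proposition~\ref{prop:row} with $c_u=e^{-n\beta R_u}\prod_{i'\ne i}\phi_{i'}(A_{i'}^\top u)$. The bound does not depend on $(c_u)$, so it persists after averaging over those rows. By the triangle inequality for $\Delta$,
\[
II\lesssim\frac1{n\beta}\sum_{i=1}^n(\beta b_iL^{\kappa+1})^3\frac{d^2}{\sqrt n}
=\frac{\beta^2\eta_n^3}{\log_+^2(nL)}=\eta_n .
\]
Proposition~\ref{prop:approx} gives $I\lesssim\eta_n$, and \eqref{eq:split} completes the proof. \qed

\subsection{Proof of Theorem~\ref{thm:TI}}
We show that every bounded Lipschitz function $g$ satisfies
\begin{equation}\label{eq:BL}
|\Ep g(\Phi_\mS(\bfX))-\Ep g(\Phi_\mS(\bfG))|\lesssim\big(\|g\|_\infty+\Lip(g)\big)\,r_R(L).
\end{equation}
This implies the first assertion. For the two tail bounds, take $g$ equal to $0$ below $z+\varepsilon$, equal to $1$ above $z+3\varepsilon$, and linear in between. Then $\|g\|_\infty+\Lip(g)\le2\max\{1,\varepsilon^{-1}\}\le2\max\{1,\varepsilon^{-3}\}$.

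Fix $\rho$ and $\delta$, and let $r_*$ be the expression in braces in \eqref{eq:rate}. It suffices to prove \eqref{eq:BL} with $r_*$ in place of $r_R(L)$. The left side is at most $2\|g\|_\infty$, so we may assume that $r_*\le c$ for a small constant $c=c(\tau,q)\le1$. Then $\sigma_n\le r_*^3\le1$, and hence $\delta<\omega_n\le1/n$.

The losses $\ell_{i;\rho}$ satisfy \eqref{eq:loss} with $D=\mD_\ell(\rho)$ and with $2L_{\ell_i}$ in place of $L_{\ell_i}$. Furthermore,
\[
3q_1\le\bq,\qquad3\kappa\le\qb,\qquad m\le\qb+4\le q^*,\qquad \frac{d^2}{\sqrt n}\le\frac{\sigma_n}\tau,\qquad nL\le\frac L\delta .
\]
So the moment condition of Theorem~\ref{thm:W} holds, and for these losses $\eta_n\le C(\tau,q)\,r_*$. This is at most $1$ if $c$ is small, and Theorem~\ref{thm:W} applies. Replacing $\ell_{i;\rho}$ by $\ell_i$ moves each infimum by at most $\mM_\ell(\rho)\le r_*$. Therefore $W_1(\Phi_\mS(\bfX),\Phi_\mS(\bfG))\lesssim r_*$, which gives \eqref{eq:BL}. \qed

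\subsection{Proof of Corollary~\ref{cor:est}}
Let $K=[-L,L]^p$. Since $\Pr(\widehat w_\bfX\notin K)\le\varepsilon_n$, we may assume that $\mS\cap K\ne\emptyset$. Let $g$ be $0$ below $z+\rho_0$, $1$ above $z+2\rho_0$, and linear in between. If $\widehat w_\bfX\in\mS\cap K$, then $\Phi_K(\bfX)=\Phi_{\mS\cap K}(\bfX)$. Thus
\[
\Pr(\widehat w_\bfX\in\mS)\le\varepsilon_n+\Ep g(\Phi_K(\bfX))+\Ep\big[1-g(\Phi_{\mS\cap K}(\bfX))\big].
\]
By \eqref{eq:BL}, replacing $\bfX$ by $\bfG$ on the right costs at most $C\max\{1,\rho_0^{-1}\}r_R(L)$. The first expectation is then at most $2\varepsilon_n$, because $\Phi_K(\bfG)=\Phi_{\R^p}(\bfG)$ when $\widehat w_\bfG\in K$. The second is at most $\varepsilon_n$, because $\Phi_{\mS\cap K}\ge\Phi_\mS$. \qed

\section{Proof of lemmas and propositions}

\subsection{Proof of Lemma~\ref{lem:weight}}
For an integer $a\ge0$, put $\gamma_a=2\beta D(1+(a+1)/\beta)^{q_1}$. By \eqref{eq:v}, $|\beta\ell_i'|\le\gamma_a$ a.e.\ on $\{\beta\ell_i\le a+1\}$. Hence the sets $\{\beta\ell_i\le a\}$ and $\{\beta\ell_i\ge a+1\}$ are at least $1/\gamma_a$ apart. Convolve the indicator of the $1/(2\gamma_a)$-neighborhood of the first set with a fixed mollifier, rescaled to radius $1/(4\gamma_a)$. The result is a smooth function $\chi_a:\R\to[0,1]$ that equals $1$ near the first set, vanishes near the second, and satisfies $|\chi_a^{(r)}|\lesssim\gamma_a^r$ for $r\le3$.

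Define $\phi_i=\sum_{a\ge0}e^{-a}\chi_a$. Given $x$, let $a=\lfloor\beta\ell_i(x)\rfloor$. In a neighborhood of $x$, the cutoffs with index below $a$ vanish and those with index above $a$ equal $1$, so that
\[
\phi_i=e^{-a}\Big(\chi_a+\frac1{e-1}\Big).
\]
All the claims follow, since $e^{-\beta\ell_i(x)}\le e^{-a}\le e^{1-\beta\ell_i(x)}$ and, as $\beta\ge1$, $\gamma_a\le2\beta D(2+\ell_i(x))^{q_1}\lesssim\beta v_i(x)$. \qed

\subsection{Proof of Lemma~\ref{lem:moment}}
The variables $\zeta_j=t_jy_j^\top u/L$ are independent and centered. The bound on $\lambda_{\max}(\Sigma)$ gives $\Ep\zeta_j^2\le M|B_j|/n$. For $3\le r\le m$, \eqref{eq:block} and $d^2\le\sqrt n$ give $\Ep|\zeta_j|^r\lesssim(|B_j|/\sqrt n)^3\le|B_j|/n$. In the multinomial expansion of $(\sum_j\zeta_j)^m$, every coefficient is at most $m!$, and a monomial in which some $\zeta_j$ has exponent one has mean zero. Since $m$ is even,
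\[
\Ep\Big|\sum_j\zeta_j\Big|^m\le m!\prod_{j=1}^k\Big(1+\sum_{r=2}^m\Ep|\zeta_j|^r\Big)\le m!\,e^{Cp/n}\lesssim1 .
\]
This is the claim. \qed

\subsection{Proof of Proposition~\ref{prop:row}}
The measure $ds/s$ is invariant under scaling, so we may assume that $\sum_uc_u=1$. For $x,y\in\R^p$, put
\[
Q=Q(x,y)=\beta L|y|_1\Big(\sum_uc_uv_i(x^\top u)^3\Big)^{1/3}.
\]
The function $v_i^r$ is nondecreasing in $\ell_i$, while $e^{-\beta\ell_i}$ is decreasing in $\ell_i$. By Chebyshev's sum inequality, the average of their product with weights $c_u$ is at most the product of their averages. Using also Lemma~\ref{lem:weight}, $|y^\top u|\le L|y|_1$ and Jensen's inequality, we obtain for $r=1,2,3$
\[
|\partial_y^rF(x)|\lesssim(\beta L|y|_1)^r\sum_uc_uv_i(x^\top u)^re^{-\beta\ell_i(x^\top u)}
\le Q^r\sum_uc_ue^{-\beta\ell_i(x^\top u)}\le2Q^rF(x).
\]
The third derivative of $f_s=e^{-sF}$ is
\[
\partial_y^3f_s=\big(-s\,\partial_y^3F+3s^2\,\partial_yF\,\partial_y^2F-s^3(\partial_yF)^3\big)e^{-sF}.
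\]
The substitution $t=sF(x)$ therefore gives
\begin{equation}\label{eq:key}
\int_0^\infty|\partial_y^3f_s(x)|\,\frac{ds}s\lesssim Q^3\int_0^\infty(1+t+t^2)e^{-t}\,dt=4Q(x,y)^3 .
\end{equation}

Now replace the blocks. With $U_j=\sum_{l<j}X_1^{(l)}+\sum_{l>j}G_1^{(l)}$, we have
\[
f_s(X_1)-f_s(G_1)=\sum_{j=1}^k\Big[f_s\big(U_j+X_1^{(j)}\big)-f_s\big(U_j+G_1^{(j)}\big)\Big].
\]
Expand both terms in each bracket to second order around $U_j$. For fixed $s$, the derivatives of $f_s$ up to order three are bounded, because $v_i^3e^{-\beta\ell_i}$ is bounded. The vectors $X_1^{(j)}$ and $G_1^{(j)}$ are independent of $U_j$ and have the same mean and covariance, so the two Taylor polynomials have the same expectation. Only the integral remainders are left. By Tonelli's theorem and \eqref{eq:key},
\[
\Delta\big(F(X_1),F(G_1)\big)\lesssim\sum_{j=1}^k\ \sum_{y\in\{X_1^{(j)},G_1^{(j)}\}}\int_0^1\Ep\big[Q(U_j+ty,y)^3\big]\,dt .
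\]
Since $3+3\kappa\le m$, we may use \eqref{eq:v}, then H\"older's inequality with \eqref{eq:block} and Lemma~\ref{lem:moment}, to get
\begin{align*}
\Ep\big[Q(U_j+ty,y)^3\big]
&\lesssim(\beta Lb_i)^3\sum_uc_u\,\Ep\Big[|y|_1^3\big(1+|(U_j+ty)^\top u|\big)^{3\kappa}\Big]\\
&\lesssim(\beta b_iL^{\kappa+1})^3\,|B_j|^3n^{-3/2}.
\end{align*}
Finally, $\sum_j|B_j|^3\le pd^2\lesssim nd^2$. \qed

\subsection{Proof of Proposition~\ref{prop:approx}}
Put
\[
\widetilde\Phi=\min_{u\in\mN}\Big\{\frac1n\sum_i\ell_i(A_i^\top u)+R_u\Big\}
=\inf_{w\in\mS}\Big\{\frac1n\sum_i\ell_i(A_i^\top\pi(w))+R(w)\Big\}.
\]
Lemma~\ref{lem:weight} and the first expression give $2^{-n}e^{-n\beta\widetilde\Phi}\le Z(\bfA)\le5^n|\mN|e^{-n\beta\widetilde\Phi}$. Since $|\mN|\le(3Ln^{\kappa+1})^p$,
\[
\Ep|T(\bfA)-\widetilde\Phi|\le\frac{\Ep|\log\mE|+n\log5+\log|\mN|}{n\beta}\lesssim\frac{\log_+(nL)}\beta=\eta_n .
\]
For $w\in\mS$, the numbers $A_i^\top w$ and $A_i^\top\pi(w)$ are at most $L|A_i|_1$ in absolute value and differ by at most $n^{-\kappa-1}|A_i|_1$. Summing \eqref{eq:block} over the blocks gives $\||A_i|_1\|_m\lesssim\sqrt n$. Hence, by \eqref{eq:v} and the second expression for $\widetilde\Phi$,
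\[
\Ep|\widetilde\Phi-\Phi_\mS(\bfA)|\lesssim n^{-\kappa-1}\Av(b_i)\,L^\kappa\,\Ep\big[(1+|A_1|_1)^{\kappa+1}\big]
\lesssim\frac{\Av(b_i)L^\kappa}{\sqrt n}\le\eta_n ,
\]
where the last step uses $\Av(b_i)\le\Av(b_i^3)^{1/3}$. \qed

\begin{thebibliography}{99}

\bibitem[Bayati and Montanari(2011)]{BM}
M.~Bayati and A.~Montanari.
The dynamics of message passing on dense graphs, with applications to compressed sensing.
\emph{IEEE Transactions on Information Theory}, 57(2):764--785, 2011.

\bibitem[Bentkus(1990)]{Ben}
V.~Bentkus.
Smooth approximations of the norm and differentiable functions with bounded support in Banach space $l_\infty^k$.
\emph{Lithuanian Mathematical Journal}, 30:223--230, 1990.

\bibitem[Chatterjee(2005)]{Cha}
S.~Chatterjee.
A simple invariance theorem.
arXiv:math/0508213, 2005.

\bibitem[Derrida and Spohn(1988)]{DS}
B.~Derrida and H.~Spohn.
Polymers on disordered trees, spin glasses, and traveling waves.
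\emph{Journal of Statistical Physics}, 51:817--840, 1988.

\bibitem[Han and Shen(2023)]{HS}
Q.~Han and Y.~Shen.
Universality of regularized regression estimators in high dimensions.
\emph{The Annals of Statistics}, 51(4):1799--1823, 2023.

\bibitem[Hazan and Jaakkola(2012)]{HJ}
T.~Hazan and T.~Jaakkola.
On the partition function and random maximum a-posteriori perturbations.
arXiv:1206.6410, 2012.

\bibitem[Koehler and Sohn(2026)]{KS}
F.~Koehler and Y.~Sohn.
Universality and sharp thresholds for ellipsoid fitting.
arXiv:2608.27372, 2026.

\bibitem[Korada and Montanari(2011)]{KM}
S.~B. Korada and A.~Montanari.
Applications of the Lindeberg principle in communications and statistical learning.
\emph{IEEE Transactions on Information Theory}, 57(4):2440--2450, 2011.

\bibitem[Lahiry and Sur(2024)]{LS}
S.~Lahiry and P.~Sur.
Universality in block dependent linear models with applications to nonparametric regression.
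arXiv:2401.00344, 2024.

\bibitem[Lindeberg(1922)]{Lin}
J.~W. Lindeberg.
Eine neue Herleitung des Exponentialgesetzes in der Wahrscheinlichkeitsrechnung.
\emph{Mathematische Zeitschrift}, 15:211--225, 1922.

\bibitem[Mallory et~al.(2025)]{MHA}
M.~E. Mallory, K.~H. Huang, and M.~Austern.
Universality of high-dimensional logistic regression and a novel CGMT under dependence with applications to data augmentation.
In \emph{Conference on Learning Theory}, PMLR 291, 2025.

\bibitem[Montanari and Saeed(2022)]{MS}
A.~Montanari and B.~Saeed.
Universality of empirical risk minimization.
In \emph{Conference on Learning Theory}, 2022.

\bibitem[O'Donnell et~al.(2018)]{OST}
R.~O'Donnell, R.~A. Servedio, and L.-Y. Tan.
Fooling polytopes.
arXiv:1808.04035, 2018.

\bibitem[Rosenthal(1970)]{Ros}
H.~P. Rosenthal.
On the subspaces of $L^p$ ($p>2$) spanned by sequences of independent random variables.
\emph{Israel Journal of Mathematics}, 8:273--303, 1970.

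\bibitem[Thrampoulidis et~al.(2018)]{TAH}
C.~Thrampoulidis, E.~Abbasi, and B.~Hassibi.
Precise error analysis of regularized $M$-estimators in high dimensions.
\emph{IEEE Transactions on Information Theory}, 64(8):5592--5628, 2018.

\bibitem[Tsuda and Imaizumi(2024)]{TI}
T.~Tsuda and M.~Imaizumi.
Universality of estimators for high-dimensional linear models with block dependency.
arXiv:2410.19244, 2024. Appendix numbers refer to the revised version.

\bibitem[Zhang and Li(2026)]{ZL}
J.~Zhang and S.~Li.
State evolution and universality of iterated linear programs for the binary perceptron.
arXiv:2611.04294, 2026.

\end{thebibliography}

\end{document}
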